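# The Exact Reasoning–Creativity Trade-off: Collapse Without Forgetting

Claude

*Autonomous unpublished manuscript*

## Abstract

Training against a verifier makes a language model more accurate and less varied. We compute the exchange rate between these effects for tabular autoregressive softmax policies, trained on sampled groups with any constant step size. The task may be any finite one in which an undecided solution can always be spoiled by one token. Our *Trade-off Law* states that, almost surely, every trace $\pi$ has probability $E^{\kappa(\pi)}$ up to powers of $\log(1/E)$, as the error rate $E$ tends to zero. The law covers GRPO and a broad class of adaptive advantage rules, which influence the exponents only through the tokens that end up leading. The exponents are the latencies of a traffic equilibrium. On a prefix tree they are the voltages of an explicit resistor network. Neither temperature nor a bounded diversity bonus confined to mixed groups escapes the law. Yet no solution is forgotten: a fixed threshold rule, applied to the collapsed policy, eventually recovers exactly the set of all correct traces.

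## 1 Introduction

**Accuracy up, diversity down.** Reinforcement learning from a verifier raises single-sample accuracy while narrowing the solutions a model produces (Yue et al., 2025). Ruiz Luyten and van der Schaar (2026) call this the reasoning–creativity trade-off. They model training by a Shahshahani flow on the simplex of traces and assign different modes of decay to different algorithms. Their remedy, Distributional Creative Reasoning (DCR), adds entropy and a similarity kernel to the objective.

**Why the limit is not enough.** Knowing that a policy concentrates does not tell us how much diversity a given accuracy costs. Nor does it tell us whether the losing solutions remain distinguishable from mistakes. A correct trace shares prefixes with incorrect ones, so it keeps being penalized long after it has stopped being rewarded. A model that treats each trace as a separate action cannot see this effect.

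**The central question.**

> *For sampled, token-level training:*
> 1. *how fast does each correct trace disappear as the error falls,*
> 2. *which design choices change that rate, and*
> 3. *can the lost solutions be recovered?*

**Our answer: errors behave like traffic.** Sampled errors take the most probable routes to failure, and each penalty makes the route it used less probable. The errors therefore spread like drivers on a congested network. We prove that training tracks the resulting equilibrium up to a logarithmic deviation. This determines the decay exponent of every token at every state.

**Contributions.**

1. **An exact law.** Theorem 4.1 gives all the exponents for the stochastic algorithm itself, with no small-step or large-batch limit.
2. **Its structure.** At every state, each token that can still lead to a solution outranks each token that cannot (Theorem 5.1). On trees, the exponents are hitting probabilities of a random walk (Theorem 5.2).
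3. **Recovery.** The trained policy determines the verifier. It yields a sampler with zero error that gives every solution at least its base-model probability (Theorem 6.2).

**Road-map.** Section 2 reviews earlier work, and Section 3 sets up the model. Sections 4–6 state the results, and Section 7 draws predictions from them. Appendices A–F contain the proofs.

## 2 Related Work

**Collapse among correct answers.** With one logit per answer, the expected policy gradient amplifies differences between equally rewarded answers (Sinha et al., 2026; Rad et al., 2026; Lochab et al., 2026; Hou et al., 2026). Its winner-take-all limit is stated by d'Aliberti et al. (2026). Huang et al. (2026) obtain concentration on one strategy over a finite window in a small-step regime. Zhou and Li (2026) locate the loss of solutions empirically at the start of the trace. Zhu et al. (2025) observe that penalizing an error redistributes mass according to current probabilities, a mechanism that is central here.

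**Convergence and implicit bias.** Stochastic softmax policy gradient is known to reach optimal reward at any constant step size (Mei et al., 2024; Robertson et al., 2025). We need a version for adaptive advantages and prove it as a lemma. Our equilibrium is a maximum-margin direction, in the spirit of Soudry et al. (2018), for a linear problem that training itself selects.

**Borrowed ideas.** We use traffic equilibria (Wardrop, 1952), electrical networks (Doyle and Snell, 1984), and the threshold that defines sparsemax (Martins and Astudillo, 2016). Lemma D.1 is a form of the perceptron cycling theorem (Block and Levin, 1970; Amaldi and Hauser, 2005), which Gelfand et al. (2010) applied to herding. Lock-in after a lucky run is a familiar feature of reinforced processes (Pemantle, 2007).

**What is new.** Convergence and concentration are known phenomena. To our knowledge, earlier work does not determine the exponents of autoregressive traces, show that one law governs a whole class of advantage rules, or prove that the collapsed policy determines every solution.

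## 3 Contrastive Training on Reasoning Graphs

### 3.1 Reasoning Graphs

Fix a prompt and a vocabulary $\mathcal V$ of size $v$. A *reasoning graph* is a finite acyclic automaton with terminal states $\top$ and $\bot$. Its other states form the set $\mathcal S$ of *live* states, all reachable from a root $s_0$. Token $a$ moves state $s$ to a state written $sa$. It is *fatal* at $s$ if $sa=\bot$, and *viable* otherwise.

A *trace* is a token path from $s_0$ to a terminal. The correct traces $\mathcal C$ end at $\top$, and the incorrect traces $\mathcal I$ end at $\bot$. We assume throughout:

**(A)** Every live state $s$ has at least one viable token and $k(s)\ge1$ fatal tokens.

The main example is the *prefix tree* of a verifier on sequences of bounded length. Its live states are the prefixes with both correct and incorrect completions, and a trace is cut once its outcome is decided. Assumption (A) holds whenever some token, such as a premature stop or a format violation, spoils an undecided prefix. General graphs let different prefixes share a state. A single live state gives the model with one logit per answer.

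The policy has logits $\theta(s,a)$ and probabilities $p(\cdot\mid s)=\operatorname{softmax}\theta(s,\cdot)$. The initial logits are arbitrary. After $n$ updates the policy is $p_n$, and its error is $E_n=p_n(\mathcal I)$.

### 3.2 Contrastive Rules

**Definition 3.1.** Fix $G\ge1$ and $0<w_0\le w_1$. At step $n$, a *contrastive rule* draws at most $G$ samples $\pi_j$. At least one comes from $p_n(\cdot\mid\mathcal I)$, and all those not drawn from this law come from $p_n(\cdot\mid\mathcal C)$. The two counts are determined by the past $\mathcal F_n$, and the samples are independent given $\mathcal F_n$. The update is
$$\theta_{n+1}=\theta_n+\sum_j A_j\,\nabla_\theta\log p_n(\pi_j).$$
Each incorrect sample has *penalty* $-A_j\in[w_0,w_1]$, and each correct sample has $|A_j|\le w_1$. Otherwise the weights are arbitrary $\mathcal F_{n+1}$-measurable variables.

The rule is *sign-preserving* if correct samples always have $A_j\ge0$. It is *rewarding* if their weights sum to at least $w_0$ at every step.

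Call a group *mixed* if it contains both outcomes. A method that draws i.i.d. groups and updates only on mixed ones has the sampling form above: count only the mixed groups, and include the next one's reward vector in $\mathcal F_n$. With one on-policy gradient step per group, a constant step size, and no KL or entropy term, the class contains the following.

- **GRPO** (Shao et al., 2024), with or without length and variance normalization, and REINFORCE with a leave-one-out baseline. These are sign-preserving and rewarding.
- **Online DPO** (based on Rafailov et al., 2023) on a correct–incorrect pair, with the reference reset to the current policy. This is also sign-preserving and rewarding.
- **Negative-only reinforcement** (Zhu et al., 2025), which is sign-preserving.
- **Shaped rewards on mixed groups.** Give errors reward $0$, give correct samples any rewards in a fixed compact subset of $(0,\infty)$, and subtract the group mean. This rule is rewarding. It includes DCR's gated kernel term for a kernel with values in $[0,1]$ and weight $2\lambda\beta<1$.

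### 3.3 The Congestion Equilibrium

A *leader map* $L$ assigns to each live state a nonempty set $L(s)$ of viable tokens. Write $\ell(s)=|L(s)|$. For a distribution $\mu$ on $\mathcal I$, let $f(s,a)$ be the $\mu$-probability of using token $a$ at $s$. Define
$$t(s)=\frac1{\ell(s)}\sum_{a\notin L(s)}f(s,a),\qquad
y(s,a)=\begin{cases}0,&a\in L(s),\\ f(s,a)+t(s),&a\notin L(s).\end{cases}$$
We call $y(s,a)$ the *latency*. Latencies add along a trace. The *energy* of $\mu$ is $\sum_{s,a}f(s,a)y(s,a)$, and $\gamma$ denotes its minimum.

**Proposition 3.2 (cf. Appendix A).** *We have $\gamma>0$, and all minimizers have the same latencies. Under these latencies every incorrect trace costs at least $\gamma$, with equality on the support of any minimizer.*

Thus only cheapest routes carry traffic, which is Wardrop's equilibrium condition. Define the *exponents*
$$\kappa(s,a)=y(s,a)/\gamma,\qquad \kappa(\pi)=\sum_{(s,a)\in\pi}\kappa(s,a).$$
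They depend only on the graph and on $L$.

## 4 The Trade-off Law

### 4.1 The Main Theorem

Let $W_n$ be the total penalty given to incorrect samples before step $n$. Then $w_0n\le W_n\le Gw_1n$.

**Theorem 4.1 (Trade-off Law, cf. Appendices B–E).** *Consider any contrastive rule. If it is sign-preserving, then $E_n\to0$ almost surely. In general, almost surely on the event $\{E_n\to0\}$, there is a leader map $L$ with the following properties.*

*(i) The error satisfies $\log E_n=-\gamma W_n+O(\log n)$.*

*(ii) For every live state $s$ and every token $a$,*
$$\log p_n(a\mid s)=\kappa(s,a)\log E_n+O\big(\log\log(1/E_n)\big).$$
*Consequently, for every trace $\pi$,*
$$\boxed{\;p_n(\pi)=E_n^{\kappa(\pi)}\,\big(\log(1/E_n)\big)^{O(1)}\;}$$

*(iii) If the rule is rewarding, exactly one trace $\pi^\star$ has exponent zero. It is correct, and $p_n(\pi^\star)\to1$.*

All bounds are two-sided. Later statements about training also hold almost surely on $\{E_n\to0\}$.

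**Scope Note.** The theorem is asymptotic, and its constants may depend on the graph, the rule and the run. It does not predict which leader map occurs. It does not cover neural parameterizations, vanishing weights, or updates on all-correct groups. In particular, it does not cover STaR or DPO with a fixed reference.

### 4.2 The Exchange Rate

Let $\Gamma_n=p_n(\mathcal C\setminus\{\pi^\star\})$ be the probability of solving the problem in another way.

**Corollary 4.2 (cf. Appendix F).** *Suppose the rule is rewarding and $|\mathcal C|\ge2$. Put $k=\min_s k(s)$. Then*
$$\Gamma_n=E_n^{\kappa^\star}\big(\log(1/E_n)\big)^{O(1)},\qquad \frac{k}{k+1}\le\kappa^\star<1 .$$
*If the rule draws i.i.d. groups of size $G\ge2$ and updates exactly on the mixed ones, then after $m$ groups each trace has probability $m^{-\kappa(\pi)}(\log m)^{O(1)}$.*

When many tokens are fatal, alternative solutions vanish almost as fast as errors. Their total exponent is nevertheless strictly smaller than one.

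## 5 The Structure of the Exponents

### 5.1 Viable Tokens Outrank Fatal Tokens

**Theorem 5.1 (Separation, cf. Appendix A).** *Fix any leader map and any live state $s$.*

*(i) All fatal tokens at $s$ have the same exponent $\kappa_\bot(s)>0$.*

*(ii) Every viable token has $\kappa(s,a)<\kappa_\bot(s)$, and only leaders have exponent zero.*

*(iii) The smallest exponent of a path from $s_0$ to $s$ is $1-\kappa_\bot(s)$.*

This includes the states far from $\pi^\star$, which correct training samples visit only finitely often.

### 5.2 Prefix Trees Are Resistor Networks

On a prefix tree, keep each trace as a separate leaf and build a network on the nodes as follows. For each live prefix $s$, add a hub joined by a unit resistor to each of the $v$ children of $s$. Then merge $s$ with its children $sa$ for $a\in L(s)$. There are no other edges.

**Theorem 5.2 (cf. Appendix A).** *Hold the root at voltage $0$ and the incorrect leaves at voltage $1$. Then the voltage at $\pi$ is $\kappa(\pi)$. Equivalently, $\kappa(\pi)$ is the probability that simple random walk from $\pi$ reaches an incorrect leaf before the root.*

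*Explicitly, put $\mathsf c=0$ at correct leaves and define recursively*
$$\mathsf b(s)=k(s)+\sum_{\substack{a\text{ viable}\\ a\notin L(s)}}\frac{\mathsf c(sa)}{1+\mathsf c(sa)},\qquad
\mathsf c(s)=\frac{\ell(s)\mathsf b(s)}{\ell(s)+\mathsf b(s)}+\sum_{a\in L(s)}\mathsf c(sa).$$
*Every incorrect trace has exponent $1$, and every correct trace satisfies*
$$1-\kappa(\pi)=\prod_{\substack{(s,a)\in\pi\\ a\notin L(s)}}\frac{\ell(s)}{(\ell(s)+\mathsf b(s))(1+\mathsf c(sa))}>0 .$$

In repeated sampling from $p_n$, an error precedes a given correct trace $\pi$ with probability $E_n/(E_n+p_n(\pi))$. On a tree this tends to zero. With probability tending to one, the collapsed policy therefore **produces every solution before its first mistake**.

### 5.3 Three Examples

Take a rewarding rule and $k$ fatal tokens at every state.

- **One step.** Every losing solution has exponent $k/(k+1)$.
- **Two strategies.** The root has two viable tokens, each with a unique correct continuation. If the losing continuation has $m$ tokens, its exponent is
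$$1-\frac{k+1}{(k+1)^2+mk(k+2)}.$$
A longer alternative decays faster, because it offers more ways to fail.
- **Shared states.** The states form a chain, and all viable tokens lead to the next state. By Theorem 5.1, $\kappa_\bot\equiv1$, so viable non-leaders carry no traffic. A solution differing from $\pi^\star$ in $j$ places has exponent $jk/(k+1)$, which can exceed $1$. Separation of tokens survives state sharing, while separation of whole traces need not.

## 6 Recovering Creativity

### 6.1 Limits of Shaping and Temperature

Theorem 4.1 allows the weights to depend on trace content and on the whole history. Suppose unmixed groups are discarded, as in dynamic sampling (Yu et al., 2025). Then **no bounded novelty bonus on correct traces, however large, escapes the law while driving the error to zero**. To prevent collapse, such a bonus must also act on all-correct groups.

Changing the temperature does not help either.

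**Corollary 6.1 (cf. Appendix F).** *Let $p_n'$ have logits $\theta_n/T_n$ with $T_n>0$, and let $E_n'$ be its error. If $E_n'\to0$, then $\log p_n'(\pi)/\log E_n'\to\kappa(\pi)$ for every trace.*

### 6.2 Reading the Verifier off the Policy

Let $m_n(s)=\max_a\{-\log p_n(a\mid s)\}$. *Keep* token $a$ at $s$ if
$$-\log p_n(a\mid s)<m_n(s)-\sqrt{m_n(s)}.$$
This test measures each token against the least likely one. It uses neither the verifier nor the training history.

**Theorem 6.2 (Collapse Without Forgetting, cf. Appendix F).** *For all sufficiently large $n$, the kept tokens at every live state are exactly the viable ones. Hence a trace is correct if and only if all its tokens are kept.*

*In particular, let $\hat p$ be the base policy $p_0$, restricted to the kept tokens and renormalized at each state. Then*
$$\hat p(\mathcal I)=0,\qquad \hat p(\pi)\ge p_0(\pi)\quad\text{for every }\pi\in\mathcal C .$$

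Thus $\hat p$ is at least as likely as the base model to find any given family of solutions, at every sampling budget.

## 7 Concluding Insights

In this model the trade-off is a power law, with exponents fixed by the task graph and the leading tokens. It constrains what the trained policy samples. The policy's logits still identify every solution, because errors keep visiting every live state.

The separating margins can be very small for large vocabularies and long traces. Finite-time bounds and extensions to neural policies remain open.

### 7.1 Testable Predictions

We report no experiments. The results predict the following limiting slopes of $\log\Gamma_n$ against $\log E_n$, for every group size $G\ge2$ and every step size.

1. For unregularized logit-space GRPO in the twelve-trace task of Ruiz Luyten and van der Schaar (2026), which has four incorrect traces, the slope is $4/5$.
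2. In the two-strategy task with $k=1$, the slope is $1-2/(4+3m)$, whatever the length of the winner.

## Appendix A. The Congestion Equilibrium

**Notation.** Given nonnegative token costs, $D(s)$ is the least cost of a path from $s_0$ to $s$, and $h(s)$ is the least cost from $s$ to $\bot$. We set $h(\bot)=0$ and $h(\top)=\infty$. In this appendix the costs are the equilibrium latencies.

In $\mathbb R^{\mathcal S\times\mathcal V}$, let $u_s$ be the uniform probability vector on $\{s\}\times L(s)$. Put
$$g_{s,a}=\mathbf 1\{a\notin L(s)\}\,(u_s-e_{s,a}),\qquad g_\pi=\sum_{(s,a)\in\pi}g_{s,a}.$$

**Proof of Proposition 3.2.** The vector $z_\mu=\sum_\pi\mu(\pi)g_\pi$ has coordinate $t(s)$ at leaders and $-f(s,a)$ elsewhere. So $\langle z_\mu,g_{s,a}\rangle=y(s,a)$, and the energy is $\|z_\mu\|^2$. Therefore $\mu$ is a minimizer exactly when $z_\mu$ is the unique least-norm point $z^\star$ of $\operatorname{conv}\{g_\pi:\pi\in\mathcal I\}$.

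The fatal coordinates of $z^\star$ sum to $-1$, so $\gamma=\|z^\star\|^2>0$. The projection inequality gives
$$\langle z^\star,g_\pi\rangle\ge\gamma\qquad(\pi\in\mathcal I).\tag{A.1}$$
The $\mu$-average of the left side is $\gamma$, so equality holds on the support. ∎

**Proof of Theorem 5.1.** Fix a minimizer. Call a state or token *used* if it lies on a trace in its support. These traces are cheapest paths to $\bot$, and each ends with a token of positive latency. Hence at a used state,
$$h(s)>0,\qquad D(s)+h(s)=\gamma,\qquad y(s,a)+h(sa)=h(s)\ \text{ for used }a.$$

We claim that $t(s)<h(s)$. This is clear if $t(s)=0$. Otherwise some non-leader $a$ is used, and $h(s)\ge y(s,a)>t(s)$.

A fatal token $d$ satisfies $f(s,d)+t(s)\ge h(s)>t(s)$. It is therefore used, and $y(s,d)=h(s)$. In particular $t(s)>0$, so every non-leader has positive latency.

If a viable token $a$ is used, then $sa$ is a used live state and $y(s,a)=h(s)-h(sa)<h(s)$. If it is unused, then $y(s,a)\le t(s)<h(s)$.

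In either case, if $sa$ is live, then $D(sa)<\gamma\le D(sa)+h(sa)$. The fatal tokens at $sa$ thus have positive latency, which forces $sa$ to be used. The root is used, so every live state is used. Divide by $\gamma$ to conclude. ∎

**Proof of Theorem 5.2.** Give each node the sum of $\kappa$ along its path from the root. Give the hub of $s$ the value at $s$ plus $t(s)/\gamma$. Merged nodes have equal values, and incorrect leaves have value $1$ by Theorem 5.1.

We check Kirchhoff's law, counting flow in the direction of increasing value. The hub of $s$ receives $\ell(s)t(s)/\gamma$ through its leader edges. It sends $f(s,a)/\gamma$ to each non-leader child. These amounts balance.

Next take a merged class, possibly a single node, that neither contains the root nor is an incorrect leaf. It is entered through one non-leader token $(s,a)$ and receives $f(s,a)/\gamma$. It sends $\sum_{a'\notin L(s')}f(s',a')/\gamma$ to the hub of each live member $s'$. These amounts balance, because an incorrect trace entering the class leaves it through exactly one non-leader token.

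So the values are harmonic. By uniqueness for the Dirichlet problem, they equal the voltages and the hitting probabilities.

By the series and parallel laws, $\mathsf c(s)$ is the conductance from $s$ to the incorrect leaves in the network below $s$. Likewise $\mathsf b(s)$ is the conductance from its hub to those leaves through the non-leader edges. Passing from $s$ to its hub therefore multiplies one minus the voltage by $\ell(s)/(\ell(s)+\mathsf b(s))$. Passing on to a viable non-leader child multiplies it by $1/(1+\mathsf c(sa))$. ∎

## Appendix B. Repeated Errors Are Suppressed

**Conventions.** A sample that uses $a$ at $s$ adds $A_j(e_a-p_n(\cdot\mid s))$ to $\theta(s,\cdot)$. Hence the sum of the logits at each state is conserved, and one step moves each logit by at most $B=Gw_1$.

An *exit* at a fatal token is a sample that ends there. Let $M_n(s,d)$ count the exits at $(s,d)$ before step $n$. Constants $c,C>0$ may change from line to line. In pathwise bounds they may depend on the run.

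We use two standard facts.

- **(L)** Let $\xi_n\in[0,1]$ be $\mathcal F_{n+1}$-measurable. Almost surely, $\sum\xi_n$ and $\sum\mathbb E[\xi_n\mid\mathcal F_n]$ are both finite or both infinite. In the second case the ratio of their partial sums tends to one (Freedman, 1973).
- **(RS)** Let $Y_n,\beta_n\ge0$ be adapted, with $\mathbb E[Y_{n+1}\mid\mathcal F_n]\le Y_n+\beta_n$. Then $Y_n$ converges almost surely on $\{\sum\beta_n<\infty\}$ (Robbins and Siegmund, 1971).

Let $\Omega$ be the whole sample space for a sign-preserving rule, and $\{E_n\to0\}$ otherwise. From now on we work almost surely on $\Omega$.

**Lemma B.1.** *We have $E_n\to0$. Every fatal token with infinitely many exits satisfies*
$$\theta_n(s,d)\le C-\tfrac12w_0M_n(s,d).$$

**Proof.** Let $R_s$ be the set of fatal tokens at $s$ with infinitely many exits. There are finitely many possible families $(R_s)$. Fix one, use it to define the adapted quantities below, and argue on the event that it is the true family.

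Let $\zeta_n$ be $G$ times the probability under $p_n(\cdot\mid\mathcal I)$ of ending outside this family. By (L), $\sum\zeta_n<\infty$.

We show that $p_n(R_s\mid s)\to0$, by induction in reverse topological order. Fix $s$ with $R=R_s\ne\emptyset$ and drop $s$ from the notation. Put $q_n=p_n(R)$ and $\nu_n=p_n(\text{visit }s)/E_n$. An incorrect sample exits at $d$ with probability $\nu_np_n(d)$.

For $T\subseteq R$, let $Q_n(T)$ count the negatively weighted samples at step $n$ that use a token outside $T$ at $s$. Then
$$\mathbb E[Q_n(T)\mid\mathcal F_n]\le G\nu_np_n(R\setminus T)+\varepsilon_n\nu_n(1-q_n)+\zeta_n,\qquad\varepsilon_n\to0.\tag{B.1}$$
Here $\varepsilon_n$ is $G\sum_{s'}p_n(R_{s'}\mid s')$, summed over later states, to account for errors that pass through $s$. If the rule is not sign-preserving, add $GE_n/(1-E_n)$ to account for correct samples.

The update rule gives the one-step bounds
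$$\Delta\sum_{d\in T}\theta_n(d)\le-w_0(1-p_n(T))\mathbf 1\{\text{an exit in }T\}+w_1p_n(T)Q_n(T),\tag{B.2}$$
$$\Delta\theta_n(d)\le-w_0\,\Delta M_n(d)+w_1p_n(d)Q_n(\emptyset).\tag{B.3}$$

*Step 1: the sum of the logits in $R$.* Put $\Phi_n=\sum_{d\in R}\theta_n(d)$ and $X_n=\sum_{i<n}\nu_iq_i(1-q_i)$. Apply (L) to both terms of (B.2) with $T=R$, using (B.1). This gives
$$\Phi_n\le C-\tfrac12w_0X_n .$$
By conservation, the largest logit outside $R$ is bounded below, and it tends to infinity if $X_n$ does.

*Step 2: $X_n\to\infty$.* Suppose not, and fix $d\in R$ and an integer $m$. Whenever $\theta_n(d)\le m$, Step 1 gives $p_n(d)\le C_m(1-q_n)$. Since also $p_n(d)\le q_n$, we get $p_n(d)\le C_m'q_n(1-q_n)$. So $\nu_np_n(d)$ is summable over these times.

By (L), (B.1) and (B.3), these times contain finitely many exits at $d$, and a finite total upward movement of $\theta(d)$. The first fact forces $\theta_n(d)>m$ infinitely often. The second permits only finitely many upcrossings of $[m-1,m]$. Hence $\theta_n(d)\to\infty$ for every $d\in R$, contradicting Step 1.

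*Step 3: $\liminf_n\max_{d\in R}\theta_n(d)=-\infty$.* Otherwise, for some integer $m$, the set $T_n=\{d\in R:\theta_n(d)>m+B\}$ is eventually nonempty. Then $p_n(T_n)\ge q_n/v$. Steps 1 and 2 give $p_n(R\setminus T_n)=o(1-q_n)$.

Consider $\Psi_n=\sum_{d\in R}(\theta_n(d)-m)_+$. Its increment is at most the right side of (B.2) for $T_n$, plus $w_1p_n(R\setminus T_n)Q_n(\emptyset)$. The negative term has conditional mean at most $-(w_0/v)\nu_nq_n(1-q_n)$. By (B.1), the positive terms have conditional mean $o(\nu_nq_n(1-q_n))+O(\zeta_n)$. So (L) gives $\Psi_n\to-\infty$, which is impossible.

*Step 4: $q_n\to0$.* Put $Y_n=\sum_{d\in R}e^{\theta_n(d)}$. Conservation bounds the softmax denominator below, so $q_n\le CY_n$. By (B.1), (B.3) and boundedness of the increments,
$$\mathbb E[e^{\Delta\theta_n(d)}-1\mid\mathcal F_n]\le\nu_np_n(d)\big(-(1-e^{-w_0})+C(q_n+\varepsilon_n)\big)+C\zeta_n .$$
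These constants are deterministic. Choose $\eta>0$ so that the bracket is negative whenever $Y_n,\varepsilon_n\le\eta$. Then $\min(Y_n,\eta)$ satisfies (RS) with $\beta_n=C\zeta_n+\eta\mathbf 1\{\varepsilon_n>\eta\}$. It converges, and its limit is zero by Step 3. This completes the induction.

*Step 5: conclusion.* The positive term of (B.3) now has conditional mean $o(\nu_np_n(d))+O(\zeta_n)$. By (L), its partial sums are $o(M_n(d))$, which proves the logit bound. Finally, $E_n\le\sum_sp_n(R_s\mid s)+\zeta_n\to0$. ∎

## Appendix C. Water Levels and Leaders

The logits of likely tokens may fluctuate indefinitely. We construct costs that ignore these fluctuations and never decrease.

### C.1 Monotone Costs

By Borel–Cantelli and Lemma B.1, there is a finite $n_0$ such that every sample at a step $n\ge n_0$ satisfies
$$p_n(\pi)\ge n^{-2}E_n\ \text{ if incorrect},\qquad p_n(\pi)\ge\tfrac12n^{-2}\ \text{ if correct}.\tag{C.1}$$
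The rest of this appendix is deterministic. Fix a large horizon $N$, put $\Lambda=4v\log N$, and consider steps $n_0\le n\le N$. **No constant below depends on $N$.**

Call a token *likely* at step $n$ if $p_n(a\mid s)\ge N^{-3}$. By (C.1), correct samples use only likely tokens. Let $\tilde p_n(\cdot\mid s)$ be the policy conditioned on the likely tokens.

Start from $\tilde\theta=\theta_{n_0}$ and process the samples one at a time. For each $(s,a)$ on a sample, add $A_j(e_a-\tilde p_n(\cdot\mid s))$ to $\tilde\theta(s,\cdot)$. The accumulated truncation error is $O(N^{-2})$, so $\|\tilde\theta-\theta_n\|_\infty\le B+1$ throughout step $n$.

Define the *water level* $\tau(s)$ and the *depths* $x(s,a)$ by
$$\sum_a(\tilde\theta(s,a)-\tau(s))_+=\Lambda,\qquad x(s,a)=(\tau(s)-\tilde\theta(s,a))_+ .$$
A token is *submerged* if its depth is positive. For large $N$, all depths are initially zero. The largest logit lies between $\Lambda/v$ and $\Lambda$ above the water. Hence
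$$x(s,a)-C\le-\log p_n(a\mid s)\le x(s,a)+\Lambda+C.\tag{C.2}$$
In this appendix, $D$ and $h$ are computed with the depths as costs.

**Lemma C.1.**

*(a) Correct samples change no water level and no depth.*

*(b) Suppose an incorrect sample with penalty $w$ uses $a$ at $s$. It raises $\tau(s)$ by some $\delta\in[0,w]$. It raises each $x(s,a')$ by an amount in $[0,\delta+w\mathbf 1\{a'=a\}]$, with the upper value attained if $a'$ was submerged. If $\delta>0$, then $a$ is submerged afterwards. If $a$ was already submerged, then $\delta\ge w/v$.*

*(c) All but $O(\Lambda)$ exits at a fatal token occur when it is already submerged.*

*(d) Just after an incorrect sample visits $s$, its suffix from $s$ costs at most $h(s)+O(\Lambda)$, and $D(s)+h(s)\le h(s_0)+O(\Lambda)$.*

**Proof.** Likely tokens stay at least $\log N-C$ above the water throughout their step. A sample using a likely token makes a zero-sum change among likely tokens, so it changes neither $\tau(s)$ nor the depths at $s$. This proves (a), and (b) for likely $a$.

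If $a$ is unlikely, its logit falls by $w$ and the likely logits gain $w$ in total. The volume above the old water level rises by some $r\in[0,w]$. Here $r=w$ if $a$ was submerged, and $r>0$ only if $a$ ends below the old level. The volume has slope between $-v$ and $-1$ as a function of the level, so $\delta\in[r/v,r]$. This proves (b).

Conservation gives $\tau(s)\ge-\Lambda-C$. So (c) follows from Lemma B.1 for tokens with infinitely many exits, and it is trivial for the others.

By (C.1) and (C.2), an incorrect sample costs at most $h(s_0)+O(\Lambda)$. Its cost is at least $D(s)+h(s)$. Also, the cost of its prefix up to $s$, plus $h(s)$, is at least $h(s_0)$. These two facts give (d). ∎

### C.2 Errors Visit Every State Regularly

A *window* $J$ is a run of consecutive samples, and $\Delta$ denotes change across it. Let $|J|$ be its number of incorrect samples. Let $M_J(s)$ count those that visit $s$, and $M_J(s,a)$ those that use $a$ there.

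**Lemma C.2.** *Let $d$ be fatal at $s$. At all times, $x(s,d)=h(s)+O(\Lambda)$. For every window,*
$$\Delta\tau(s)+M_J(s)\le C\big(M_J(s,d)+\Lambda\big),\tag{C.3}$$
$$\Delta x(s,d)\ge\Delta\tau(s)+w_0M_J(s,d)-C\Lambda.\tag{C.4}$$

**Proof.** Put $r=x(s,d)-h(s)\ge0$. First take a window in which the submerged set at $s$ is constant. For a submerged $a\ne d$ with $sa\ne\top$, consider
$$\phi_a=x(s,a)+h(sa)-x(s,d).$$
It starts at no less than $-r_{\rm start}$. By Lemma C.1(b), each use of $a$ raises it by at least $w_0$, and each use of $d$ lowers it by at most $w_1$. No other sample lowers it. Just after a use of $a$, it is at most $C\Lambda$ by Lemma C.1(d). Hence
$$w_0M_J(s,a)\le r_{\rm start}+w_1M_J(s,d)+C\Lambda.$$
In this window only uses of submerged tokens raise the water. Moreover, $\Delta r\le\Delta\tau(s)+w_1M_J(s,d)$. Therefore
$$\Delta\tau(s)+r_{\rm end}\le C\big(r_{\rm start}+M_J(s,d)+\Lambda\big).\tag{C.5}$$
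The submerged set only grows. Any window thus splits into at most $v+1$ windows of this kind and at most $v$ single samples. So (C.5) holds for every window, with a larger $C$.

Given any time, start the window just after the latest exit at $(s,d)$, or at the initial time if there is none. Then $r_{\rm start}=O(\Lambda)$ and $M_J(s,d)=0$. So $r=O(\Lambda)$ at all times, and (C.5) gives the bound on $\Delta\tau(s)$ in (C.3).

Some incorrect suffix from $s$ is used at least $M_J(s)/|\mathcal I|$ times in $J$. By Lemma C.1(b,c), all but $O(\Lambda)$ of these uses raise its cost by at least $w_0$. Its cost starts at no less than $h(s)$, and after its last use it is at most the current $h(s)+O(\Lambda)$. Consequently,
$$cM_J(s)\le\Delta h(s)+C\Lambda\le\Delta x(s,d)+C\Lambda\le\Delta\tau(s)+w_1M_J(s,d)+C\Lambda.$$
This completes (C.3).

For (C.4), split the window after the sample that submerges $d$. Before that point there are $O(\Lambda)$ exits at $d$, so the water rises by $O(\Lambda)$. After it, apply Lemma C.1(b). ∎

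**Lemma C.3 (Regularity).** *For every fatal token $(s,d)$ and every window,*
$$M_J(s,d)\ge c|J|-C\Lambda .$$

**Proof.** Define the slack $\sigma(s)=D(s)+h(s)-h(s_0)\ge0$. We prove in topological order that $\sigma(s)=O(\Lambda)$ at all times, and that $M_J(s)\ge c|J|-C\Lambda$ for every window. The lemma then follows from (C.3).

Both claims are trivial at the root. Suppose they hold at all predecessors of $s'$. Choose a fatal token $d_s$ at each state. By Lemma C.2, each predecessor satisfies $D(s)=h(s_0)-x(s,d_s)+O(\Lambda)$. Hence
$$\sigma(s')=\min_{(s,a):\,sa=s'}\big[x(s,a)-x(s,d_s)+x(s',d_{s'})\big]+O(\Lambda).$$
Across a window, Lemma C.1(b) gives
$$\Delta x(s,a)\le\Delta\tau(s)+w_1M_J(s'),\qquad\Delta x(s',d_{s'})\le2w_1M_J(s').$$
The induction hypothesis, (C.3) and (C.4) give $\Delta x(s,d_s)\ge\Delta\tau(s)+c|J|-C\Lambda$. The water terms cancel, leaving
$$\Delta\sigma(s')\le3w_1M_J(s')-c|J|+C\Lambda.\tag{C.6}$$
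Start the window just after the latest incorrect sample through $s'$, or at the initial time. Lemma C.1(d) and (C.6) show that $\sigma(s')=O(\Lambda)$ at all times. On an arbitrary window we then have $\Delta\sigma(s')\ge-C\Lambda$, so (C.6) gives the lower bound on $M_J(s')$. ∎

### C.3 The Leader Map

Define
$$L(s)=\{a:\ p_n(a\mid s)>n^{-5v}\text{ for all large }n\}.$$

**Lemma C.4.** *$L$ is a leader map. Every $a\notin L(s)$ satisfies $p_n(a\mid s)\le e^{-cn}$ for all large $n$.*

**Proof.** Lemmas C.1(b,c) and C.3 give $\Delta\tau(s)\ge c|J|-C\Lambda$.

If $a\notin L(s)$, choose a large $m$ with $p_m(a\mid s)\le m^{-5v}$, and take $N=4m$. By (C.2), $a$ is submerged at step $m$. Its depth then rises at least as much as the water does. Hence
$$-\log p_n(a\mid s)\ge c(n-m)-C\log m\ge cn/3\qquad(2m\le n\le4m).$$
In particular, the starting inequality holds again at $2m$. Iterating gives exponential decay.

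Probabilities sum to one, so $L(s)$ is nonempty. By Lemmas C.3 and B.1, every fatal logit is at most $C-cn$. So no fatal token belongs to $L(s)$. ∎

## Appendix D. Tracking the Equilibrium

**Lemma D.1 (Perceptron cycling).** *Let $F$ be a finite subset of a Euclidean space, and let $K>0$. Suppose that $r_0=0$ and, for $1\le i\le m$,*
$$r_i=r_{i-1}+\alpha_ib_i,\qquad\alpha_i\ge0,\quad b_i\in F,\quad\langle r_i,b_i\rangle\le K.$$
*Then $\|r_m\|\le C_FK$, where $C_F$ depends only on $F$.*

**Proof.** Rescale so that $K=1$, and assume that $F$ contains a nonzero vector. Let $\mathcal U$ be the finite family of subspaces spanned by subsets of $F$, including $\{0\}$. Let $R=\max_{b\in F}\|b\|$. Let $\rho$ be the least positive distance from a vector of $F$ to a member of $\mathcal U$. Define
$$c_0=0,\qquad c_{j+1}=c_j+1+(1+R\sqrt{c_j})^2/\rho^2,$$
$$\Psi(r)=\max_{U\in\mathcal U}\big(\operatorname{dist}(r,U)^2+c_{\dim U}\big)\ge\|r\|^2 .$$

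Let $U$ attain the maximum at $r_i$. Put $j=\dim U$, and let $P$ be the orthogonal projection onto $U^\perp$. Comparison with $\{0\}$ gives $\|r_i-Pr_i\|^2\le c_j$. Hence $\langle Pr_i,b_i\rangle\le1+R\sqrt{c_j}$.

Suppose this inner product were positive. Then $b_i\notin U$, and adjoining $b_i$ to $U$ would lower the squared distance by
$$\langle Pr_i,b_i\rangle^2/\|Pb_i\|^2<c_{j+1}-c_j.$$
This contradicts maximality.

So $\langle Pr_i,b_i\rangle\le0$, which gives $\|Pr_{i-1}\|\ge\|Pr_i\|$ and $\Psi(r_{i-1})\ge\Psi(r_i)$. Therefore $\|r_m\|^2\le\Psi(0)$. ∎

**Proof of Theorem 4.1(i,ii).** The claim about sign-preserving rules is in Lemma B.1. Take $L$ from Lemma C.4, with $g$ and $z^\star$ as in Appendix A. Leader logits are within $O(\log n)$ of the largest logit at their state. Hence
$$-\log p_n(a\mid s)=\langle\theta_n,g_{s,a}\rangle+O(\log n).\tag{D.1}$$

Let $\Pi$ be the orthogonal projection that averages the coordinates within each $\{s\}\times L(s)$ and fixes the others. It fixes every $g_{s,a}$. By Lemma C.4,
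$$\Pi\nabla\log p_n(a\mid s)=-g_{s,a}+O(e^{-cn}).$$
By (C.1), correct samples eventually use only leaders, so their total contribution to $\Pi\theta_n$ is bounded.

List the incorrect samples as $\pi_1,\pi_2,\dots$, with penalties $\alpha_1,\alpha_2,\dots$. Put $Z_i=\sum_{j\le i}\alpha_jg_{\pi_j}$. If sample $i$ belongs to step $n$, then $Z_i=\Pi\theta_n+O(1)$. So (C.1) and (D.1) give
$$\langle Z_i,g_{\pi_i}\rangle\le\min_{\pi\in\mathcal I}\langle Z_i,g_\pi\rangle+C\log(n+2)\le\langle Z_i,z^\star\rangle+C\log(n+2).$$

Set $b_i=g_{\pi_i}-z^\star$ and $r_i=\sum_{j\le i}\alpha_jb_j$. By (A.1), $\langle z^\star,b_i\rangle\ge0$. Hence
$$\langle r_i,b_i\rangle\le\langle Z_i,b_i\rangle\le C\log(n+2).$$
Lemma D.1, applied to all samples before step $n$, now yields
$$\Pi\theta_n=W_nz^\star+O(\log n).$$
Substituting in (D.1),
$$-\log p_n(a\mid s)=\gamma W_n\,\kappa(s,a)+O(\log n).\tag{D.2}$$
Since $\min_{\pi\in\mathcal I}\kappa(\pi)=1$, part (i) follows. It shows that $\log(1/E_n)$ has order $n$, so (D.2) gives part (ii). ∎

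## Appendix E. A Single Winner

**Proof of Theorem 4.1(iii).** By Theorem 5.1, the traces of exponent zero are those that use only leaders. There is at least one, and all are correct. Suppose there are two, and let $s$ be the first state with two leaders on following leaders from the root. There are finitely many possible $s$, so we may fix one and show that this event is null.

*Good times.* The *greedy trace* takes the most likely token at each state, with ties broken in a fixed order. Call $n$ *good* if:

- every fatal token has probability at most $e^{-\sqrt n}$;
- the greedy trace visits $s$;
- an incorrect sample exits at $s$ with probability at least $1/\log n$.

On our event, the first two conditions eventually hold by Lemma C.4. By Lemma C.3 and (L), the exit probabilities at $s$ sum to at least $cN$ over the first $N$ steps. So good times have positive lower density.

At a large good time $n$, let $\pi^+$ be the greedy trace, which is correct, and let $a^\star$ be its token at $s$. Let $\pi^-$ be the most likely trace that exits at $s$. The *gaps* are the differences $\theta(s,a^\star)-\theta(s,a)$ for viable $a\ne a^\star$. They start nonnegative. Define a trial in two phases.

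*Phase 1.* Require that for $K_1=\lceil(\log n)^{1/3}\rceil$ steps, every correct sample is $\pi^+$ and every incorrect sample is $\pi^-$. One step changes each conditional log-probability by a bounded amount. So this phase has probability at least
$$\exp\big(-CK_1(K_1+\log\log n)\big)=n^{-o(1)}.$$

In one such step, let $W^+$ be the total correct weight and $W^-$ the total penalty. Both are at least $w_0$. With $\delta=p(a^\star\mid s)-p(a\mid s)\in[0,1]$, the gap of $a$ increases by
$$W^+(1-\delta)+W^-\delta\ge w_0.$$
After Phase 1, all gaps are therefore at least $w_0K_1$.

*Phase 2.* Require that for the next $K_2=\lceil(\log n)^2\rceil$ steps, no correct sample uses a token other than $a^\star$ at $s$.

Throughout the trial, fatal probabilities are at most $e^{-\sqrt n+C(K_1+K_2)}$, so the error is below $1/2$. As long as all gaps are at least $w_0K_1-1$, we have $1-p(a^\star\mid s)\le\xi:=Ce^{-w_0K_1}$. In that regime:

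- a correct sample violates the requirement with probability at most $2\xi$;
- a sample using $a^\star$ at $s$ lowers each gap by at most $2w_1\xi$;
- an incorrect sample using another token at $s$ raises each gap by at least $w_0(1-2\xi)\ge w_0/2$.

Since $K_2\xi\to0$, the regime persists until a violation occurs. So Phase 2 succeeds with conditional probability at least $1/2$ for large $n$.

*Conclusion.* Start each trial at the first good time after the $K_1+K_2$ steps of the previous one. At least $cN/(\log N)^2$ trials start before time $N$. For large $N$, all but a bounded number of them have conditional success probability at least $N^{-1/2}$. These probabilities have infinite sum. By (L), applied along the starting times, infinitely many trials succeed.

By Lemma C.3 with horizon $2n$, Phase 2 contains at least $cK_2-C\log n$ exits at $s$. After a late successful trial, every gap is thus at least $c(\log n)^2$. This is incompatible with two tokens at $s$ both having polynomially large probability for all large $n$.

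So the trace of exponent zero is unique. Every other trace has vanishing probability by part (ii). ∎

## Appendix F. Consequences

**Proof of Corollary 4.2.** Theorem 4.1 gives the formula with $\kappa^\star=\min\{\kappa(\pi):\pi\in\mathcal C,\ \pi\ne\pi^\star\}$.

Any such trace first leaves $\pi^\star$ at a state $s$, through a viable non-leader $a$. There $\ell(s)=1$, and $\kappa_\bot(s)=1$ by Theorem 5.1(iii). Each fatal token at $s$ thus carries flow $\gamma-t(s)$. This gives $t(s)\ge k(\gamma-t(s))$, and so
$$\kappa(s,a)\ge t(s)/\gamma\ge k/(k+1).$$
Following leaders after $(s,a)$ produces a correct trace of exponent $\kappa(s,a)<1$. This proves both bounds.

Let $U_n$ be the number of groups drawn to obtain update $n$. Given the earlier updates, it is geometric with parameter between $E_n(1-E_n)$ and $GE_n$. By Borel–Cantelli, $n^{-2}\le U_nE_n\le n$ for all large $n$. Since $W_n$ increases with bounded increments, Theorem 4.1(i) gives
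$$\log(U_0+\dots+U_n)=\gamma W_n+O(\log n).$$
So if $n$ updates have occurred after $m$ groups, then $\gamma W_n=\log m+O(\log\log m)$. Substitute this in (D.2). ∎

**Proof of Corollary 6.1.** The logits are $O(n)$, so $E_n'\to0$ forces $n/T_n\to\infty$. By (D.2),
$$-\log p_n'(a\mid s)=\frac{\gamma W_n\kappa(s,a)+O(\log n)}{T_n}+O(1)=\frac{\gamma W_n}{T_n}\big(\kappa(s,a)+o(1)\big).$$
Sum along traces and use $\min_{\pi\in\mathcal I}\kappa(\pi)=1$. ∎

**Proof of Theorem 6.2.** By (D.2) and Theorem 5.1, $m_n(s)=\gamma W_n\kappa_\bot(s)+O(\log n)$, which has order $n$. For a fatal token, $-\log p_n(a\mid s)$ is within $O(\log n)$ of $m_n(s)$. For a viable token, it is at least $cn$ below $m_n(s)$. The margin $\sqrt{m_n(s)}$ eventually separates the two cases at every state.

The restricted base policy never takes a fatal token, so it has zero error. Renormalization can only increase the probability of a viable token. Hence $\hat p(\pi)\ge p_0(\pi)$ for every correct trace. ∎
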